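\documentclass[DIV12,11pt]{scrartcl}

\usepackage{amsthm,amssymb,amsmath}

\setkomafont{title}{\normalfont \LARGE \bfseries}
\setkomafont{section}{\normalfont \Large \bfseries \boldmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\LB}{\mathrm{LB}}
\newcommand{\E}{\mathbb{E}}

\title{Rank Aggregation: Constant Bounds for Local Search and Iterated MC4}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov chain methods and local search both do very well in experiments on rank aggregation, but the worst-case results about them have been negative. The Markov chain algorithm MC4 can be off by a factor linear in the number of elements, and local search has no constant guarantee on general tournaments. We prove that in rank aggregation, every ranking that cannot be improved by moving one element is within a factor $1/(1-\ln 2)<3.26$ of the optimum. The bound holds for every element separately: the pairs containing an element cost at most $1/(1-\ln 2)$ times what they would cost if each were decided by its own majority. In this form the constant is exact. The proof uses only the triangle inequality, so it also covers rankings with ties and top-$k$ lists. We then show that MC4 becomes a $5$-approximation if the chain is recomputed after each element is ranked, whereas following MC4 by local Kemenization leaves its ratio linear.
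\end{abstract}

\section{Introduction}

In the \emph{rank aggregation problem} we are given $m$ rankings of the same $n$ elements, and we look for one ranking that disagrees with them on as few pairs as possible. The objective comes from social choice, where it is known as Kemeny's rule. Dwork, Kumar, Naor, and Sivakumar \cite{Dwork} proposed it as a way of merging the results of search engines.

More precisely, let $w_{ij}$ be the fraction of the input rankings that put $i$ above $j$. A ranking pays $w_{ji}$ for putting $i$ above $j$, and its cost is the sum of these payments. Every ranking pays at least $\min(w_{ij},w_{ji})$ for the pair $\{i,j\}$. We call the sum of these minima the \emph{pairwise lower bound}.

The approximability of the problem is well understood. Ailon, Charikar, and Newman \cite{ACN} obtained constant factors by pivoting. Their approach was derandomized by van Zuylen and Williamson \cite{vZW}, extended to rankings with ties by Ailon \cite{Ailon}, and recently refined by Ostovari and Zarei \cite{OZ}. Sorting by Borda score is a $5$-approximation \cite{CFR}, and sorting by Copeland score is a $4$-approximation \cite{FKMSV,PH}. Kenyon-Mathieu and Schudy \cite{KMS} gave a polynomial-time approximation scheme.

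Two of the methods that do best in experiments are much less well understood. The first is the algorithm MC4 of Dwork et al., which sorts the elements by their stationary probabilities in a random walk along the majority relation. Schalekamp and van Zuylen \cite{SvZ} confirmed its good performance and asked for a guarantee. Freund and Williamson \cite{FW} showed that its approximation ratio is $\Omega(n)$, and asked for an analysis that accounts for its success. The second method is local search, which starts from some ranking and keeps moving single elements to better positions. It is a strong performer in the studies of Coleman and Wirth \cite{CW} and of Ali and Meil\u{a} \cite{AM}. Yet Coleman and Wirth proved that it has no constant guarantee for the feedback arc set problem on general tournaments. Local search does, of course, inherit any guarantee that its starting point has, and the scheme of \cite{KMS} applies single-element moves to such a starting point. We know of no earlier constant bound for arbitrary local optima in rank aggregation.

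Our main result is that rank aggregation has no bad local optima. Let
\[
\gamma=\frac{1}{1-\ln 2}=3.2588\ldots
\]
We show that in every local optimum, and for \emph{every element} $i$, the pairs containing $i$ cost at most $\gamma$ times their pairwise lower bound. We also show that $\gamma$ is the smallest constant for which this is true. Summing over the elements, local search is a $\gamma$-approximation from any starting point, including the output of MC4 on its worst instances.

A bound on the total cost allows a few elements to be placed very badly, so the elementwise statement says something even about optimal rankings, and to our knowledge it is new for them too. It implies that one local optimum is a $\gamma$-approximation for all $\ell_p$-norms of the vector of element costs simultaneously. Guarantees of this type have been studied for correlation clustering \cite{DMN}.

We also show that MC4 can be repaired without changing its Markov chain. We bound the cost of its output in terms of its own stationary distribution. The bound shows that MC4 can fail only if some element beats another of far larger stationary probability. The element of largest probability never does this. Consequently, ranking only that element, deleting it, and running the chain again gives a $5$-approximation. Dwork et al.\ suggested a different refinement, called local Kemenization, which uses swaps of adjacent elements. We show that it leaves the ratio of MC4 at $\Omega(n)$.

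All our upper bounds hold for arbitrary nonnegative weights that obey the triangle inequality. They therefore apply to rankings with ties and to the top-$k$ lists that arise in metasearch. All our lower bounds use full rankings.

The paper is organized as follows. Section \ref{sec:notation} defines the problem and the algorithms, and Section \ref{sec:prelim} proves two inequalities. We prove the guarantee for local search in Section \ref{sec:local} and its tightness in Section \ref{sec:tight}. We analyze MC4 and its iterated version in Section \ref{sec:mc4}, and local Kemenization in Section \ref{sec:lk}. Section \ref{sec:conc} states what remains open.

\section{Setting and Notation}\label{sec:notation}

An instance consists of a set of $n$ elements and weights $w_{ij}\geq 0$ that obey the \emph{triangle inequality}
\[
w_{ik}\leq w_{ij}+w_{jk}\qquad\text{for all distinct } i,j,k.
\]
Given $m$ input rankings, possibly with ties, we let $w_{ij}$ be the fraction of them that put $i$ strictly above $j$. A top-$k$ list is read as a ranking in which the unlisted elements are tied for last place. These weights obey the triangle inequality \cite{Ailon}, since a ranking that puts $i$ strictly above $k$ puts $i$ strictly above $j$ or $j$ strictly above $k$.

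The output is a ranking $\sigma$ without ties, and $i$ is above $j$ if $\sigma(i)<\sigma(j)$. The cost of $\sigma$, and the cost of an element $i$ in $\sigma$, are
\[
c(\sigma)=\sum_{i,j:\,\sigma(i)<\sigma(j)}w_{ji},
\qquad
c_i(\sigma)=\sum_{j:\,\sigma(i)<\sigma(j)}w_{ji}+\sum_{j:\,\sigma(j)<\sigma(i)}w_{ij}.
\]
For full input rankings, $c(\sigma)$ is the average Kendall distance from $\sigma$ to the inputs. We write
\[
\ell_{ij}=\min(w_{ij},w_{ji}),\qquad \LB_i=\sum_{j\neq i}\ell_{ij},\qquad \LB=\frac12\sum_i\LB_i .
\]
Every ranking $\tau$ satisfies $c_i(\tau)\geq\LB_i$ for all $i$, and $c(\tau)=\frac12\sum_ic_i(\tau)\geq\LB$.

A \emph{move} takes one element out of a ranking and reinserts it at any position. A ranking is a \emph{local optimum} if no move lowers its cost. \emph{Local search} applies improving moves, in any order, until it reaches a local optimum. Let
\[
\mu_{jk}=w_{kj}-w_{jk}.
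\]
This is the amount saved by reversing the pair when $j$ is above $k$. Hence the ranking $(1,2,\ldots,n)$ is a local optimum if and only if, for all $i<k$,
\begin{align}
\sum_{j=i+1}^{k}\mu_{ij}&\leq 0, \label{eq:down}\\
\sum_{j=i}^{k-1}\mu_{jk}&\leq 0. \label{eq:up}
\end{align}
The first condition says that $i$ gains nothing by moving down, and the second that $k$ gains nothing by moving up. They are a weighted form of the feedback property of local median orders, used by Havet and Thomass\'e \cite{HT} in the study of tournaments.

We write $i\succ j$, and say that $i$ \emph{beats} $j$, if $w_{ij}>w_{ji}$. Ties are broken arbitrarily, so that $\succ$ is a tournament, called the \emph{majority tournament}. Let $P_i=\{j:i\succ j\}$ and $D_i=\{j:j\succ i\}$.

The Markov chain of MC4 moves from $i$ to each $j\in D_i$ with probability $1/n$, and otherwise stays at $i$. Its only closed class is the top strongly connected component of the tournament, so it has a unique stationary distribution $x$. We write $x(S)=\sum_{i\in S}x_i$. When the tournament is strongly connected, all $x_i$ are positive and \emph{MC4} sorts the elements by nonincreasing $x_i$.

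\emph{Iterated MC4} is defined for every tournament. It puts an element of largest stationary probability first and deletes it. It then ranks the other elements in the same way, using the chain of the tournament that remains.

Finally, the \emph{local Kemenization} \cite{Dwork} of a ranking builds a new list by taking the elements in the order of that ranking. Each element is appended at the bottom of the list, and is then swapped upwards for as long as it beats the element directly above it.

\section{Preliminaries}\label{sec:prelim}

The triangle inequality enters our upper bounds only through the following lemma. It says that if $k$ does much better than $j$ against a third element $i$, then $k$ beats $j$ by a definite margin.

\begin{lemma}\label{lem:three}
Fix an element $i$. For $j\neq i$ let $\lambda_j=w_{ij}+w_{ji}$ and $r_j=w_{ji}/\lambda_j$, where $r_j=\frac12$ if $\lambda_j=0$. Then for all distinct $j,k\neq i$ and all $\theta\in[\frac12,1]$,
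\[
\mu_{jk}\geq 2\lambda_k\,(r_k-\theta)+2\lambda_j\left(\theta-\tfrac12-r_j\right).
\]
\end{lemma}
\begin{proof}
The triangle inequality gives
\[
w_{kj}\geq w_{ki}-w_{ji},\qquad w_{kj}\geq w_{ij}-w_{ik},\qquad w_{jk}\leq w_{ji}+w_{ik}.
\]
Average the first two inequalities with weights $2-2\theta$ and $2\theta-1$, and subtract the third. This gives
\[
\mu_{jk}\geq\big[(2-2\theta)w_{ki}-2\theta w_{ik}\big]+\big[(2\theta-1)w_{ij}-(3-2\theta)w_{ji}\big].
\]
The first bracket equals $2w_{ki}-2\theta\lambda_k$, and the second equals $(2\theta-1)\lambda_j-2w_{ji}$.
\end{proof}

For MC4 we need only the case $\theta=\frac12$, which is the kind of estimate on directed triangles used in the analysis of pivoting \cite{ACN,vZW}.

\begin{corollary}\label{cor:triangle}
If $u\succ i\succ v\succ u$, then $w_{ui}-w_{iu}\leq 2w_{vi}$.
\end{corollary}
\begin{proof}
Taking $j=v$, $k=u$ and $\theta=\frac12$ gives $0\geq\mu_{vu}\geq(w_{ui}-w_{iu})-2w_{vi}$.
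\end{proof}

The next lemma is the source of the constant $\gamma$.

\begin{lemma}\label{lem:dist}
Let $R$ be a random variable that takes finitely many values in $[0,1]$ and has mean $\frac12$. Suppose that for both $Q=R$ and $Q=1-R$,
\begin{equation}\label{eq:hyp}
\E\left[\left(\theta-\tfrac12-Q\right)\mathbf{1}\{Q<\theta\}\right]\leq 0\qquad\text{for all }\theta\in(\tfrac12,1).
\end{equation}
Then $\E[\min(R,1-R)]\geq\frac12(1-\ln 2)$.
\end{lemma}
\begin{proof}
The statement is symmetric in $R$ and $1-R$, so we may assume that $\Pr[R\leq\frac12]\geq\frac12$. Let $G(\theta)=\E[\max(\theta-R,0)]$. This function is continuous and piecewise linear, $G(1)=\frac12$, and $G'(\theta)=\Pr[R<\theta]$ at all but finitely many points. On $(\frac12,1)$, our assumption gives $G'\geq\frac12$, and \eqref{eq:hyp} gives $G'\geq 2G$. With $g=G(\frac12)$ we obtain
\[
\frac12\leq\int_{1/2}^1\frac{G'(\theta)}{\max\left(2G(\theta),\frac12\right)}\,d\theta=\int_g^{1/2}\frac{du}{\max\left(2u,\frac12\right)}.
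\]
The last integral is strictly decreasing in $g$. At $g=\frac{\ln2}{4}$ it equals $2\left(\frac14-\frac{\ln 2}{4}\right)+\frac{\ln2}{2}=\frac12$. Hence $g\leq\frac{\ln 2}{4}$. Since $R$ has mean $\frac12$, we have $\E|R-\frac12|=2g$, and so
\[
\E[\min(R,1-R)]=\tfrac12-2g\geq\tfrac12(1-\ln 2).\qedhere
\]
\end{proof}

\section{Local search}\label{sec:local}

In this section we prove the main theorem. It bounds the cost of an element against any block of consecutive elements directly below it or directly above it.

\begin{theorem}\label{thm:main}
Suppose that $(1,2,\ldots,n)$ is a local optimum. Then for all $i<k$,
\[
\sum_{j=i+1}^{k}w_{ji}\leq\gamma\sum_{j=i+1}^{k}\ell_{ij}
\qquad\text{and}\qquad
\sum_{j=i}^{k-1}w_{kj}\leq\gamma\sum_{j=i}^{k-1}\ell_{jk}.
\]
\end{theorem}

The idea is as follows. Since $i$ gains nothing by moving down, the elements below $i$ that clearly beat it must be preceded by enough elements that lose to it. By Lemma \ref{lem:three}, an element that clearly beats $i$ would gain by passing one that clearly loses to $i$. It can be held back only by elements whose contest with $i$ is closer, and those contribute to the lower bound. We apply this reasoning at every threshold $\theta$ and combine the results by Lemma \ref{lem:dist}.

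\begin{proof}
Reversing the ranking and exchanging $w_{uv}$ with $w_{vu}$ for all pairs preserves the triangle inequality and local optimality. It also exchanges the two claims, so it suffices to prove the first. By \eqref{eq:down} and \eqref{eq:up}, a block of consecutive elements of a local optimum is itself a local optimum. We may therefore assume that $i=1$ and $k=n$.

Define $\lambda_j$ and $r_j$ as in Lemma \ref{lem:three}, with respect to element $1$. Divide $[0,\Lambda]$, where $\Lambda=\sum_{j\geq2}\lambda_j$, into consecutive intervals $I_2,\ldots,I_n$ of lengths $\lambda_2,\ldots,\lambda_n$. Let $r$ be the step function with value $r_j$ on $I_j$; we ignore its values at the finitely many endpoints. We have $\int_{I_j}r=w_{j1}$ and $\int_{I_j}\min(r,1-r)=\ell_{1j}$. Our goal is thus to prove
\begin{equation}\label{eq:goal}
\int_J r\leq\gamma\int_J\min(r,1-r)
\end{equation}
for $J=[0,\Lambda]$.

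We first split $[0,\Lambda]$ as in the rising sun lemma of Riesz \cite{Riesz}. Let $F(y)=\int_0^y(2r-1)$. Since $\int_{I_j}(2r-1)=\mu_{1j}$, condition \eqref{eq:down} shows that $F\leq0$ at all endpoints of the $I_j$, and hence everywhere. Let
\[
M(y)=\max_{y\leq y'\leq\Lambda}F(y'),\qquad E=\{y\in[0,\Lambda]:F(y)<M(y)\}.
\]
The functions $F$ and $M$ are continuous and piecewise linear, and they agree at $0$ and at $\Lambda$. So $E$ is a finite union of disjoint open intervals. Where $r>\frac12$, the function $F$ is strictly increasing, so all such points lie in $E$. Outside $E$ we therefore have $r=\min(r,1-r)$. It remains to prove \eqref{eq:goal} for each component $J=(a,b)$ of $E$.

The function $M$ is locally constant on $E$, so $F(a)=F(b)\geq F(y)$ for all $y\in[a,b]$. Thus $r$ has average $\frac12$ on $J$, and
\begin{equation}\label{eq:ends}
\int_a^y\left(r-\tfrac12\right)\leq0
\quad\text{and}\quad
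\int_y^b\left(\tfrac12-r\right)\leq 0
\qquad\text{for all }y\in[a,b].
\end{equation}
Let $R$ be the value of $r$ at a uniformly random point of $J$. We check the hypothesis \eqref{eq:hyp} for a fixed $\theta\in(\frac12,1)$.

Consider $Q=R$. It suffices to show that
\begin{equation}\label{eq:low}
\int_{a'}^{b'}\left(\theta-\tfrac12-r\right)\leq 0
\end{equation}
for each maximal subinterval $(a',b')$ of $J$ on which $r<\theta$. If $b'=b$, this follows from \eqref{eq:ends}, because $\theta-\frac12<\frac12$. Otherwise $b'$ is the left endpoint of an interval $I_q$ with $r_q\geq\theta$. For $2\leq j<q$, Lemma \ref{lem:three} then gives
\[
\int_{I_j}\left(\theta-\tfrac12-r\right)=\lambda_j\left(\theta-\tfrac12-r_j\right)\leq\tfrac12\mu_{jq}.
\]
By condition \eqref{eq:up} for the element $q$, the function $y\mapsto\int_y^{b'}(\theta-\frac12-r)$ is nonpositive at every endpoint of $I_2,\ldots,I_{q-1}$. It is linear between these endpoints, so it is nonpositive at $y=a'$. This proves \eqref{eq:low}.

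Consider now $Q=1-R$, and put $\theta'=\frac32-\theta\in(\frac12,1)$. Then $Q<\theta$ means $R>\theta'-\frac12$, and $\theta-\frac12-Q=R-\theta'$. So it suffices to show that
\begin{equation}\label{eq:high}
\int_{a'}^{b'}(r-\theta')\leq0
\end{equation}
for each maximal subinterval $(a',b')$ of $J$ on which $r>\theta'-\frac12$. If $a'=a$, this follows from \eqref{eq:ends}, because $\theta'>\frac12$. Otherwise $a'$ is the right endpoint of an interval $I_q$ with $r_q\leq\theta'-\frac12$. For $j>q$, Lemma \ref{lem:three} with threshold $\theta'$ gives
\[
\int_{I_j}(r-\theta')=\lambda_j(r_j-\theta')\leq\tfrac12\mu_{qj}.
\]
By condition \eqref{eq:down} for the element $q$, the function $y\mapsto\int_{a'}^y(r-\theta')$ is nonpositive at every endpoint of $I_{q+1},\ldots,I_n$, and hence at $y=b'$. This proves \eqref{eq:high}.

Lemma \ref{lem:dist} now applies, and gives
\[
\int_J\min(r,1-r)\geq(1-\ln2)\,\frac{b-a}{2}=\frac1\gamma\int_Jr.\qedhere
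\]
\end{proof}

\begin{corollary}\label{cor:main}
Every local optimum $\sigma$ satisfies $c_i(\sigma)\leq\gamma\,\LB_i$ for all elements $i$, and hence $c(\sigma)\leq\gamma\,\LB$. Local search from any starting ranking is a polynomial-time $\gamma$-approximation algorithm for rank aggregation, with or without ties in the input.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} to the elements below $i$ and to the elements above $i$, and add the two bounds. With $m$ input rankings, $m\,c(\sigma)$ is an integer between $0$ and $m\binom n2$. So there are at most $m\binom n2$ improving moves, and each can be found in time $O(n^2)$ from the sums in \eqref{eq:down} and \eqref{eq:up}.
\end{proof}

Since $\LB_i\leq c_i(\tau)$ for every ranking $\tau$, we also get the following.

\begin{corollary}\label{cor:norms}
Let $\Phi:\mathbb{R}_{\geq0}^n\to\mathbb{R}_{\geq0}$ be nondecreasing in each coordinate, with $\Phi(\alpha z)=\alpha\Phi(z)$ for $\alpha>0$. For every local optimum $\sigma$ and every ranking $\tau$,
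\[
\Phi\big(c_1(\sigma),\ldots,c_n(\sigma)\big)\leq\gamma\,\Phi\big(c_1(\tau),\ldots,c_n(\tau)\big).
\]
\end{corollary}

This covers the largest element cost, every $\ell_p$-norm, and every weighting of the elements by importance. The algorithm does not need to know $\Phi$.

\section{Lower bounds for local search}\label{sec:tight}

We now show that the elementwise bound is exact. The example uses only cyclic shifts of one ranking. Their frequencies are chosen so that every element in the lower half is indifferent between staying where it is and moving to the top.

\begin{theorem}\label{thm:tight}
For every $\epsilon>0$ there is an instance with full input rankings that has a local optimum $\sigma$, an element $i$ and a ranking $\tau$ such that
\[
c_i(\sigma)>(\gamma-\epsilon)\,\LB_i
\qquad\text{and}\qquad
c(\sigma)>\left(\frac{3-2\ln2}{5-6\ln2}-\epsilon\right)c(\tau).
\]
The second constant is $1.918\ldots$
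\end{theorem}
\begin{proof}
Let $n=2t$ and $h=\sum_{q=t+1}^{2t}\frac1q$. Then $h<\ln 2$, and $h\to\ln2$ as $t\to\infty$. For $t<k\leq 2t$ define
\[
f_k=1-\frac12\sum_{q=k}^{2t}\frac1q,\qquad f_{2t+1-k}=1-f_k .
\]
These numbers are rational, and $0<f_1<\cdots<f_t<\frac12<f_{t+1}<\cdots<f_{2t}<1$. For $2\leq k\leq n$, let a fraction $f_k-f_{k-1}$ of the input rankings be
\[
(k,k+1,\ldots,n,1,\ldots,k-1),
\]
and let the remaining ones be $\sigma=(1,2,\ldots,n)$. For $j<k$ we then have $w_{kj}=f_k-f_j$ and $\mu_{jk}=2(f_k-f_j)-1$.

Let $A_k=(f_1+\cdots+f_k)/k$. We claim that
\begin{equation}\label{eq:avg}
A_k=\frac12-\frac12\sum_{q=k+1}^{2t}\frac1q\qquad\text{for }t\leq k\leq2t .
\end{equation}
For $k=2t$ this holds by the symmetry of $f$. If it holds for some $k>t$, then $f_k=A_k+\frac{k-1}{2k}$. So $A_{k-1}=\frac{kA_k-f_k}{k-1}=A_k-\frac1{2k}$, and it holds for $k-1$.

By \eqref{eq:avg}, $f_k=A_{k-1}+\frac12$ for $k>t$, while $f_k<\frac12$ for $k\leq t$. Since $f$ is increasing, for any $i<k$ the average of $f_i,\ldots,f_{k-1}$ is at least $A_{k-1}\geq f_k-\frac12$. This is condition \eqref{eq:up}. Condition \eqref{eq:down} follows from it by the symmetry $f_{2t+1-k}=1-f_k$. Hence $\sigma$ is a local optimum.

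We have $f_1=\frac1{4t}$ and $A_t=\frac{1-h}{2}$. Therefore
\[
c_1(\sigma)=\sum_{k}(f_k-f_1)=t-\frac12,
\qquad
\LB_1\leq\sum_{k\leq t}(f_k-f_1)+\sum_{k>t}(1-f_k+f_1)=2tA_t=t(1-h).
\]
Letting $t\to\infty$ gives the first claim.

For the second, let $\tau=(t+1,\ldots,2t,1,\ldots,t)$. The pairs $j\leq t<k$ cost $t^2(1-2A_t)=t^2h$ in $\sigma$, and $t^2(1-h)$ in $\tau$. The other pairs are ordered alike in $\sigma$ and $\tau$. For $t<q<2t$, the increment $f_{q+1}-f_q=\frac1{2q}$ is paid by $(q-t)(2t-q)$ pairs within $\{t+1,\ldots,2t\}$. By symmetry, the pairs within $\{1,\ldots,t\}$ cost the same amount. So the other pairs cost
\[
\sum_{q=t+1}^{2t}\frac{(q-t)(2t-q)}{q}=t^2\left(\frac32-2h\right)-\frac t2
\]
in total. Hence $c(\sigma)/c(\tau)$ tends to $(\frac32-\ln2)/(\frac52-3\ln2)$.
\end{proof}

For comparison, no algorithm has an elementwise factor below $2$. Let the input consist of the $n=2t+1$ cyclic shifts of one ranking, each taken once. Whichever element is ranked first has cost $t$, and its lower bound is $2\sum_{d=1}^t\frac dn=\frac{t(t+1)}{2t+1}$.

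\section{MC4}\label{sec:mc4}

In this section we bound the cost of MC4 in terms of its stationary distribution, and deduce that iterated MC4 has a constant guarantee. In the stationary distribution, the probability flow out of any set $H$ equals the flow into it:
\begin{equation}\label{eq:flow}
\sum_{u\in H}x_u\,|D_u\setminus H|=\sum_{u\in H}x(P_u\setminus H).
\end{equation}
For $H=\{i\}$ this reads $x_i|D_i|=x(P_i)$, which is Lemma 1 of \cite{FW}.

It is known that if $u$ beats $i$ and everything that $i$ beats, then MC4 ranks $u$ above $i$ \cite[Corollary 2]{FW}. So every majority that MC4 overrules lies in a directed triangle. The next lemma strengthens this to an expansion property: many overruled majorities need many third elements, unless those elements have large stationary probability.

\begin{lemma}\label{lem:expand}
Let $x_i>0$, and let $H\subseteq D_i$ be a nonempty set with $x_u\leq x_i$ for all $u\in H$. Let $N(H)$ be the set of $v\in P_i$ that beat some element of $H$. Then
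\[
|H|+1\leq\sum_{v\in N(H)}\left(1+\frac{x_v}{x_i}\right).
\]
\end{lemma}
\begin{proof}
Each $u\in H$ beats $i$ and all of $P_i\setminus N(H)$. Hence
\[
x(P_u\setminus H)\geq x_i+x(P_i)-x(N(H))=x_i\,(1+|D_i|)-x(N(H)).
\]
For the same reason, $D_u\setminus H\subseteq(D_i\setminus H)\cup N(H)$, so
\[
x_u\,|D_u\setminus H|\leq x_i\,\big(|D_i|-|H|+|N(H)|\big).
\]
Substituting both bounds into \eqref{eq:flow} and dividing by $x_i|H|$ gives
\[
1+|D_i|-\frac{x(N(H))}{x_i}\leq|D_i|-|H|+|N(H)|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:excess}
Let $x_i>0$, and let $U_i=\{u\in D_i:x_u\leq x_i\}$. Then
\[
\sum_{u\in U_i}(w_{ui}-w_{iu})\leq2\sum_{v\in P_i}\left(1+\frac{x_v}{x_i}\right)w_{vi}.
\]
\end{lemma}
\begin{proof}
For $s\geq0$ let $H_s=\{u\in U_i:w_{ui}-w_{iu}>s\}$. If $v\in N(H_s)$, then $u\succ i\succ v\succ u$ for some $u\in H_s$, and so $2w_{vi}>s$ by Corollary \ref{cor:triangle}. Lemma \ref{lem:expand} gives
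\[
|H_s|\leq\sum_{v\in P_i}\left(1+\frac{x_v}{x_i}\right)\mathbf{1}\{2w_{vi}>s\},
\]
and this also holds when $H_s$ is empty. Integrating over $s\geq 0$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:mc4}
If the majority tournament is strongly connected, then the ranking $\sigma$ returned by MC4 satisfies
\[
c(\sigma)\leq\sum_{i,v:\ i\succ v}\left(3+2\,\frac{x_v}{x_i}\right)\ell_{iv}.
\]
In particular, if $x_v\leq\kappa x_i$ whenever $i\succ v$, then $c(\sigma)\leq(3+2\kappa)\,\LB$.
\end{theorem}
\begin{proof}
The difference $c(\sigma)-\LB$ is the sum of $w_{ui}-w_{iu}$ over the pairs in which $u\succ i$ but $i$ is ranked above $u$. Each such pair has $u\in U_i$. Now sum Lemma \ref{lem:excess} over $i$, and use that $w_{vi}=\ell_{iv}$ when $i\succ v$.
\end{proof}

Thus MC4 can be far from optimal only if some element beats another of much larger stationary probability. This is what happens in the example of Freund and Williamson, where the bottom elements beat an element of high probability. For the element that MC4 ranks first, all the ratios $x_v/x_i$ are at most $1$, which gives the following.

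\begin{theorem}\label{thm:iterated}
The ranking $\sigma$ returned by iterated MC4 satisfies, for every element $i$,
\[
\sum_{j:\,\sigma(i)<\sigma(j)}w_{ji}\leq5\sum_{j:\,\sigma(i)<\sigma(j)}\ell_{ij}.
\]
Hence $c(\sigma)\leq5\,\LB$, and iterated MC4 is a $5$-approximation algorithm.
\end{theorem}
\begin{proof}
Consider the instance that remains when $i$ is chosen. It consists of $i$ and the elements below $i$. In this instance $x_i$ is the largest stationary probability, so $x_i>0$ and $U_i=D_i$. With all sums taken within this instance, Lemma \ref{lem:excess} gives
\[
\sum_{j\neq i}w_{ji}=\sum_{j\neq i}\ell_{ij}+\sum_{u\in D_i}(w_{ui}-w_{iu})\leq\sum_{j\neq i}\ell_{ij}+4\sum_{v\in P_i}\ell_{iv}\leq5\sum_{j\neq i}\ell_{ij}.
\]
Summing over $i$ counts each pair once. The algorithm solves at most $n$ linear systems, so it runs in polynomial time.
\end{proof}

\section{MC4 with local Kemenization}\label{sec:lk}

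Corollary \ref{cor:main} and Theorem \ref{thm:iterated} give two ways to obtain a constant guarantee from MC4. We now show that local Kemenization does not give a third. We modify the example of \cite{FW} by one element that stops the adjacent swaps.

\begin{theorem}\label{thm:lk}
MC4 followed by local Kemenization has approximation ratio $\Omega(n)$, even for full input rankings whose majority tournament is strongly connected.
\end{theorem}
\begin{proof}
Let $t\geq12$ be a multiple of $4$, and let $n=5t$. The elements are $0,1,\ldots,n-1$. Put $q=2t$ and $Z=\{4t,\ldots,5t-1\}$. Let $\pi_1$ be the increasing order. Obtain $\pi_2$ from $\pi_1$ by moving $0$ and then $q$ to the bottom, and obtain $\pi_3$ from $\pi_1$ by moving the block $Z$ to the top. The input has $n$ copies each of $\pi_1$ and $\pi_2$, and one copy of $\pi_3$. For $i<j$ we then have $i\succ j$, except that every element of $Z$ beats $0$ and $q$. This tournament is strongly connected, and
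\[
c(\pi_1)\leq\frac{n\cdot2n+n^2}{2n+1}\leq\frac{3n}{2}.
\]

Scale the stationary vector so that $x(Z)=1$, and let $X_k=\sum_{j>k}x_j$. For $1\leq k<4t$ with $k\neq q$, the equation $x_k|D_k|=x(P_k)$ reads $x_k=X_k/k$, and so $kX_{k-1}=(k+1)X_k$. Since $X_{4t-1}=1$, it follows that
\[
(k+1)X_k=4t\quad\text{for }q\leq k<4t,
\qquad
(k+1)X_k=qX_{q-1}\geq qX_q\geq3t\quad\text{for }0\leq k<q.
\]
The element $q$ is beaten by $3t$ elements, so
\[
x_q=\frac{X_q-1}{3t}=\frac{2t-1}{2t+1}\cdot\frac1{3t},
\qquad\text{and hence}\qquad
\frac{3}{10t}<x_q<\frac1{3t}.
\]
For the other elements we find $x_0=(X_0-1)/t\geq2$ and
\begin{align*}
x_k&\geq\frac{3t}{k(k+1)}\geq\frac3{4t}&&\text{for }1\leq k<q,\\
x_z&\geq\frac{x_0}{n}\geq\frac2{5t}&&\text{for }z\in Z,\\
x_k&=\frac{4t}{k(k+1)}<\frac3{10t}&&\text{for }\tfrac{15t}4\leq k<4t.
\end{align*}
So MC4 ranks $0,\ldots,q-1$ and all of $Z$ above $q$, and it ranks at least $t/4$ elements below $q$. It also ranks $0$ and $1$ above all of $Z$, since $x_0$ and $x_1$ exceed $x(Z)=1$.

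Now run local Kemenization. Until $q$ is inserted, the list is in increasing order after each insertion. Indeed, the only exception to the increasing order among these elements is that $Z$ beats $0$. But $0$ and $1$ are inserted before $Z$, and no element of $Z$ can pass $1$.

When $q$ is inserted, the bottom element of the list belongs to $Z$, so $q$ stays at the bottom. Every element $k$ inserted later satisfies $q<k<4t$. It loses to $q$, and therefore stays below $q$ and below all of $Z$. This leaves at least $t^2/4$ pairs that each cost $\frac{2n}{2n+1}$. The output thus costs $\Omega(n^2)$, while $c(\pi_1)=O(n)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that every local optimum of a rank aggregation instance is within a constant factor of the pairwise lower bound at every element, and that the best such constant is $1/(1-\ln2)$. The bad examples for local search on general tournaments therefore cannot arise from rankings. The bad examples for MC4 do arise from rankings and can survive local Kemenization, but either single-element moves or recomputing the chain restores a constant guarantee.

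We have not determined the exact ratios for the total cost. For local search, the ratio lies between $1.918$ and $3.259$. For iterated MC4 it is at most $5$, and it is at least $2$ by the three-element example of \cite{FW}. It would also be interesting to find the best elementwise factor that some ranking always achieves, which we have placed between $2$ and $1/(1-\ln 2)$.

\end{document}
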